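# How the Order of an Implicit Algorithm for Monotone Operators and Strict Pseudocontractions Depends on Its Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit algorithm of Li, Liou, Li, Noor and Yao for the minimum-norm common solution of a monotone inclusion and a fixed point problem in Hilbert space. Its limit is independent of its two parameters, but its order of convergence is not. We prove that an error $O(t^\nu)$, $0<\nu\le1$, for one admissible choice of parameters implies an error $O(t^{\nu/(4-2\nu)})$ for every other choice. For finitely many choices that weight the two problems differently, this is the only restriction on orders in $(0,1]$. The results also hold for Browder's nets of convex combinations and for equilibrium problems. For affine data and for convex minimization, the best exponent is $\nu/2$.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\rho\in[0,1)$ and $\alpha>0$ are fixed. A mapping $S:C\to C$ is a *$\rho$-strict pseudocontraction* if
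$$\|Sx-Sy\|^2\le\|x-y\|^2+\rho\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C.\tag{1.1}$$
Its fixed point set is written $F(S)$. A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone* ($\alpha$-ism) if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.\tag{1.2}$$
Let $B$ be a maximal monotone operator with domain in $C$, and put $J^B_\lambda=(I+\lambda B)^{-1}$. We call $(H,C,S,A,B)$ a *problem* if $\Omega=F(S)\cap(A+B)^{-1}0$ is nonempty, and we write $\tilde x$ for the minimum-norm element of $\Omega$. A pair $(\kappa,\lambda)\in(0,1)\times(0,2\alpha)$ is called *admissible*.

For nonexpansive $S$, Takahashi, Takahashi and Toyoda [1] gave an explicit iteration that converges strongly to a point of $\Omega$. Li, Liou, Li, Noor and Yao then obtained the following implicit result.

**Theorem 1.1** ([2, Theorem 3.1 and Remark 3.2]). *Given a problem, an admissible pair and $t\in(0,1-\lambda/(2\alpha))$, there is exactly one $x_t\in C$ with*
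$$x_t=\frac{\kappa(1-\rho)}{1-\kappa\rho}Sx_t+\frac{1-\kappa}{1-\kappa\rho}J^B_\lambda\big((1-t)x_t-\lambda Ax_t\big).\tag{1.3}$$
*Moreover, $\|x_t-\tilde x\|\to0$ as $t\to0+$.*

All admissible pairs thus lead to the same point. We ask whether they reach it equally fast: *if $\|x_t-\tilde x\|=O(t^\nu)$ for one pair, what order is guaranteed for another?*

The closest earlier work concerns Lavrentiev (Browder–Tikhonov) regularization of a single monotone equation. For bounded linear operators, Plato [3] proved converse and saturation theorems that tie the order to the ranges of fractional powers. Such powers can be compared by the Heinz–Kato inequality [4] when one operator dominates the other in norm. For nonlinear operators, Hofmann, Kaltenbacher and Resmerita [5] derived rates from source conditions, and they discuss the gap between the orders $1$ and $1/2$ under direct and adjoint conditions (see also [6]). Boţ and Hofmann [7] transferred rates from a linearization to the operator itself under a structural condition. The preprint [8] computes how the rate of an explicit iteration, in a model with infinitely many projections, depends on the sequence of weights. We know of no result that compares the nets of a general nonlinear problem for two fixed positive weights.

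We answer the question for $0<\nu\le1$, with no hypothesis beyond those of Theorem 1.1. The guaranteed order is
$$\Psi(\nu)=\frac{\nu}{4-2\nu}.$$
It cannot be improved for any two pairs that have different *weights*
$$w=\frac{\kappa}{(1-\kappa)\lambda}.$$
Hence an arbitrarily small change of $\kappa$ can divide the order by $4-2\nu$, and no change can do worse. We also determine all lists of orders in $(0,1]$ that can occur for finitely many pairs with distinct weights.

## 2. Preliminaries

We write $g\asymp h$ if $g/h$ lies between two positive constants for small values of the argument. The letter $K$ denotes positive constants that may change from one occurrence to the next.

**Lemma 2.1.** *Put $N=(1-\rho)(I-S)$. Then (1.1) holds if and only if $N$ is $\frac12$-ism, that is, if and only if $I-N$ is nonexpansive. With $\gamma=\lambda w$ and $\tau=t/\lambda$, equation (1.3) is equivalent to*
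$$0\in\tau x_t+wNx_t+Ax_t+B(x_t+\gamma Nx_t).\tag{2.1}$$

*Proof.* The first assertion follows by expanding the squares. Multiplied by $(1-\kappa\rho)/(1-\kappa)$, equation (1.3) reads $J^B_\lambda((1-t)x_t-\lambda Ax_t)=x_t+\gamma Nx_t$. This is (2.1). ∎

Call $(N,A,B)$ *centred* if $N$ is $\frac12$-ism, $A$ is $\alpha$-ism, $B$ is maximal monotone, and $N0=A0=0\in B0$. For such a triple and $f\in H$, we consider
$$\tau(f-u)\in wNu+Au+B(u+\gamma Nu),\qquad \tau>0,\quad w>0,\quad 0\le\gamma<2\alpha w.\tag{2.2}$$

**Remark 2.2.** Every problem gives the centred triple
$$N(\cdot+\tilde x),\qquad A(\cdot+\tilde x)-A\tilde x,\qquad B(\cdot+\tilde x)+A\tilde x,$$
for which (2.1) becomes (2.2) with $f=-\tilde x$ and $u=x_t-\tilde x$.

Conversely, take a centred triple with $N$ and $A$ defined on all of $H$, and take any $f\in H$. Then $Sx=x-N(x+f)/(1-\rho)$, $A(\cdot+f)$ and $B(\cdot+f)$ form a problem with $C=H$ and $-f\in\Omega$. By Theorem 1.1, for each admissible pair and $\tau<1/\lambda-1/(2\alpha)$, the unique solution of (2.2) is $u=x_t+f$. If these solutions tend to $0$ for one pair, then $\tilde x=-f$, and $\|u\|$ is the error for every pair.

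**Lemma 2.3.** *A $\frac12$-ism mapping from a subset of $H$ into $H$ has a $\frac12$-ism extension to $H$. The extension is maximal monotone.*

*Proof.* The identity minus the mapping is nonexpansive, so it has a nonexpansive extension to $H$ by the Kirszbraun–Valentine theorem [9]. A continuous monotone mapping on $H$ is maximal monotone. ∎

**Lemma 2.4.** *Let $p\ge1$, and let $Z=L^2(0,1)$ or $Z=\mathbb R$. There are a set $R\subset[0,1]$ that contains $0$ and accumulates at $0$, a mapping $\phi:R\to Z$ and a Lipschitz mapping $\psi:[0,1]\to Z$, with $\phi(0)=\psi(0)=0$, such that*
$$\|\phi(r)\|\ge r^p/K,\qquad\|\phi(r)-\phi(r')\|\le|r^p-r'^p|,\tag{2.3}$$
$$|\langle\phi(r),\psi(s)\rangle-rs^p|\le s^{p+1}+r^{2p+1}\tag{2.4}$$
*for all $r,r'\in R$ and $s\in[0,1]$. If $Z=L^2(0,1)$, one can take $R=[0,1]$.*

*Proof.* Let $Z=L^2(0,1)$. For $a\in(0,1]$, let $\zeta(a)$ be the characteristic function of $[0,a^{2p-2}]$, so that $\langle\zeta(a),\zeta(b)\rangle=\min\{a,b\}^{2p-2}$. Put
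$$\phi(r)=\int_0^r\zeta(a)\,da,\qquad\psi(s)=p\int_0^sb^{1-p}\zeta(b)\,db.$$
Since $\|\zeta(a)\|=a^{p-1}$, the mapping $\psi$ is $p$-Lipschitz and the second part of (2.3) holds. By scaling, $\|\phi(r)\|=r^p\|\phi(1)\|$, which gives the first part. The number $b^{1-p}\langle\zeta(a),\zeta(b)\rangle$ lies in $[0,b^{p-1}]$ and equals $b^{p-1}$ when $a\ge b$. Therefore
$$0\le rs^p-\langle\phi(r),\psi(s)\rangle\le p\int_0^sb^p\,db\le s^{p+1}.$$

Now let $Z=\mathbb R$. Put $r_0=1$, $r_{k+1}=r_k^{p+1}/4$, $R=\{0,r_0,r_1,\dots\}$ and $\phi(r)=r^p$. Define $\psi(s)=r_k^{1-p}s^p$ on $[2r_{k+1},r_k]$, interpolate affinely on $[r_{k+1},2r_{k+1}]$, and set $\psi(0)=0$. Then $\psi$ is $p$-Lipschitz and $0\le\psi(s)\le s$.

To check (2.4), let $r=r_k$. For $s\in[2r_{k+1},r]$ the numbers $\phi(r)\psi(s)$ and $rs^p$ are equal. For $s\ge r$ both lie in $[0,s^{p+1}]$. For $s\le2r_{k+1}$ both lie in $[0,r^ps]\subset[0,r^{2p+1}]$. ∎

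## 3. Main Results

In what follows, $(\kappa,\lambda)$ and $(\kappa',\lambda')$ are admissible pairs with weights $w$ and $w'$. Their nets (1.3), for one and the same problem, are $\{x_t\}$ and $\{x'_t\}$.

**Theorem 3.1.** *There are constants $K$ and $L$, depending only on $\alpha$ and the two pairs, such that for every problem*
$$\|x'_t-\tilde x\|^2\le K\Big(\|\tilde x\|\,\|x_s-\tilde x\|+\frac{t}{s^2}\|x_s-\tilde x\|^2\Big)\tag{3.1}$$
*whenever $s\ge Lt$ and both points are defined. In particular, if $0<\nu\le1$ and $\|x_t-\tilde x\|=O(t^\nu)$, then*
$$\|x'_t-\tilde x\|=O\big(t^{\nu/(4-2\nu)}\big).$$

**Theorem 3.2.** (i) *Fix $m\ge2$ admissible pairs with distinct weights, and numbers $\nu_1,\dots,\nu_m\in(0,1]$. There is a problem whose $m$ nets satisfy $\|x^{(i)}_t-\tilde x\|\asymp t^{\nu_i}$ for every $i$ if and only if*
$$\min_i\nu_i\ge\Psi\big(\max_i\nu_i\big).\tag{3.2}$$
*The problem can be chosen with $C=H$ separable, $A=0$, and $B$ a $\frac12$-ism mapping on $H$.*

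(ii) *If $w\ne w'$ and $0<\nu\le1$, there is a problem of the same kind in $H=\mathbb R^5$ with*
$$\|x_t-\tilde x\|\asymp t^\nu,\qquad\limsup_{t\to0+}t^{-\Psi(\nu)}\|x'_t-\tilde x\|>0.$$

**Remark 3.3.** We do not classify orders greater than $1$. They occur only when $S$ has no effect on the limit. Indeed, suppose that $\|x_t-\tilde x\|=o(t)$ along a sequence, so that $Nx_t=o(t)$ as well. With $y_t=x_t+\gamma Nx_t\in C$, inclusion (2.1) gives
$$v_t:=-\tau x_t-wNx_t+Ay_t-Ax_t\in(A+B)y_t.$$
Along the sequence, $y_t\to\tilde x$ and $v_t/\tau\to-\tilde x$. By monotonicity, $\langle\tilde x,z-\tilde x\rangle\ge0$ for all $z\in(A+B)^{-1}0$. Thus $\tilde x$ is already the minimum-norm zero of $A+B$.

The proofs rest on three propositions about (2.2). To a solution $u$ we attach
$$n=Nu,\quad a=Au,\quad y=u+\gamma n,\quad b=\tau(f-u)-wn-a\in By,\quad D=\langle f,y\rangle.$$
The first proposition adapts the usual energy estimate (compare [5, Section 2]) to the shifted argument of $B$.

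**Proposition 3.4.** *Every solution of (2.2) satisfies*
$$\tau\|u\|^2+w\langle n,u\rangle+\tfrac12\langle a,u\rangle+\langle b,y\rangle\le\tau D,\tag{3.3}$$
*and each term on the left is nonnegative. Consequently, with $K$ depending only on $\alpha,w,\gamma$,*
$$\|y\|\le K\|u\|,\qquad\|u\|^2\le D\le K\|f\|\|u\|,\qquad\|n\|^2+\|a\|^2\le K\tau D.\tag{3.4}$$

*Proof.* The terms are nonnegative because the triple is centred. We have $\tau D=\langle\tau u+wn+a+b,y\rangle$ and $\langle u,y\rangle\ge\|u\|^2$. Moreover,
$$\gamma\big(w\|n\|^2+\langle a,n\rangle\big)\ge-\frac{\gamma}{4w}\|a\|^2\ge-\frac12\langle a,u\rangle.$$
This proves (3.3). Then (3.4) follows from $\|n\|\le2\|u\|$, $\|n\|^2\le2\langle n,u\rangle$ and $\alpha\|a\|^2\le\langle a,u\rangle$. ∎

**Proposition 3.5.** *Let $u$ and $u'$ solve (2.2) for the same triple and the same $f$, with parameters $(\sigma,w,\gamma)$ and $(\tau,w',\gamma')$, respectively. There are $K$ and $L$, depending only on $\alpha,w,\gamma,w',\gamma'$, such that $\sigma\ge L\tau$ implies*
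$$\|u'\|^2\le K\Big(\|f\|\|u\|+\frac{\tau}{\sigma^2}\|u\|^2\Big).\tag{3.5}$$

*Proof.* Assume $\sigma\ge\tau$, and mark the quantities attached to $u'$ with primes. Put $\mathcal E=\sigma D+\tau D'$ and
$$X=\langle n,u'\rangle,\quad Y=\langle n',u\rangle,\quad X_1=\langle a,u'\rangle+\langle b,y'\rangle,\quad Y_1=\langle a',u\rangle+\langle b',y\rangle.$$
The monotonicity of $N$, $A$ and $B$, together with (3.3), gives
$$X+Y\le K\mathcal E,\qquad X_1+Y_1\le K\mathcal E.\tag{3.6}$$
Pairing the equation for $u$ with $y'$ yields
$$\sigma D'=wX+X_1+\sigma\langle u,y'\rangle+\gamma'\langle wn+a,n'\rangle.$$
By (3.4), the last term is at most $K\mathcal E$, and
$$\sigma\langle u,y'\rangle\le K\sigma\sqrt{DD'}\le\tfrac12\sigma D'+K\sigma D.$$
Hence
$$\tfrac12\sigma D'\le wX+X_1+K\mathcal E.\tag{3.7}$$
Similarly, pairing the equation for $u'$ with $y$ and using $\tau\sqrt{DD'}\le\mathcal E$, we get
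$$0\le\tau D\le w'Y+Y_1+K\mathcal E.\tag{3.8}$$
Add (3.7) and (3.8), and apply (3.6):
$$\tfrac12\sigma D'\le wX+w'Y+K\mathcal E\le(w'-w)Y+K\mathcal E.\tag{3.9}$$
By (3.4),
$$|(w'-w)Y|\le K\sqrt{\tau D'}\,\|u\|\le\tfrac14\sigma D'+K\frac\tau\sigma\|u\|^2.$$
Thus $\frac14\sigma D'\le K\sigma D+K\tau D'+K(\tau/\sigma)\|u\|^2$. If $\sigma\ge L\tau$ with $L$ large, the term $K\tau D'$ can be absorbed on the left. Now (3.5) follows from (3.4). ∎

For the converse, we prescribe the nets first and obtain the operators by extension. This device goes back at least to Genel and Lindenstrauss [10]. The difficulty here is to make several nets compatible with the same two operators.

**Proposition 3.6.** *Let $w_0,\dots,w_l>0$ be distinct, and let $\gamma_0,\dots,\gamma_l\ge0$, $p\ge1$ and $\frac12\le q\le1$. Put $H=\mathbb R^4\times Z$, with $Z$ as in Lemma 2.4. There are $f\in H$ and $\frac12$-ism mappings $N,B:H\to H$, vanishing at $0$, such that the equation*
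$$\tau(f-u)=w_iNu+B(u+\gamma_iNu)\tag{3.10}$$
*has:*

(a) *for $i\ge1$ and all small $\tau$, a solution with $\|u\|\asymp\tau^{1/p}$;*

(b) *for $i=0$, a solution with $\|u\|\asymp\tau^{q/(2p-1)}$, for all small $\tau$ if $Z=L^2(0,1)$, and along a sequence $\tau\to0$ if $Z=\mathbb R$.*

*Proof.* Write $H=\mathbb R^2\times\mathbb R\times\mathbb R\times Z$ and $f=((1,1),1,0,0)$. On $[0,\infty)^2$, define
$$P(v_1,v_2)=(v_1^p,2v_2^p),\qquad Q(v_1,v_2)=(2v_1^p,v_2^p).$$
For $i\ge1$, put
$$\xi_i=\big((w_i+2)^{-1/p},(2w_i+1)^{-1/p}\big),\qquad c_i=\frac1{w_i-w_0}.$$
Then $w_iP(\xi_i)+Q(\xi_i)=(1,1)$, and no two of the $\xi_i$ are parallel.

Let $0<\varepsilon\le\theta\le1$. We shall choose $\theta$ small and then $\varepsilon$ small. The constants $K$ below do not depend on $\theta$, $\varepsilon$, $r$ or $s$.

A *fast state* has an index $i\ge1$ and a parameter $s\in[0,\varepsilon^2]$. It consists of
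$$\tau=\varepsilon s^p,\qquad u=\big(s\xi_i,\,0,\,0,\,-\theta c_i\psi(s)\big),\qquad n=\varepsilon\big(P(s\xi_i),\,c_is^p,\,0,\,0\big).$$
A *slow state* has index $i=0$ and a parameter $r\in R\cap[0,\varepsilon^2]$. It consists of
$$\tau=\varepsilon^{3/2}r^{2p-1},\qquad u=\big(0,\,\theta r,\,\theta r^q,\,\varepsilon\phi(r)\big),\qquad n=\big(0,\,0,\,0,\,\varepsilon\phi(r)\big).$$
For each state put $y=u+\gamma_in$ and $b=\tau(f-u)-w_in$. The parameter $0$ gives the *zero state*, in which all these quantities vanish. Since $1-w_ic_i=-w_0c_i$, a fast state has
$$b=h-\tau u,\qquad h=\varepsilon\big(Q(s\xi_i),\,-w_0c_is^p,\,0,\,0\big).$$

Let $\Delta$ denote the difference between two states. We claim that
$$\mathcal N:=\langle\Delta n,\Delta u\rangle-\tfrac12\|\Delta n\|^2\ge0,\qquad\mathcal B:=\langle\Delta b,\Delta y\rangle-\tfrac12\|\Delta b\|^2\ge0.\tag{3.11}$$
Granting this, $u\mapsto n$ and $y\mapsto b$ are well-defined $\frac12$-ism mappings. Let $N$ and $B$ be their extensions from Lemma 2.3. Every state then solves (3.10). Fast states have $\|u\|\asymp s$ and slow states have $\|u\|\asymp r^q$, which gives (a) and (b). It remains to prove (3.11).

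*Case 1: two fast states* $(i,s)$ and $(j,s')$, with $s\ge s'$ and $s>0$. Put $d=\|s\xi_i-s'\xi_j\|$. If $i=j$ then $s-s'\le Kd$, and if $i\ne j$ then $s\le Kd$. In both cases,
$$\|\Delta u\|\le Kd,\qquad\|\Delta n\|+\|\Delta h\|+\|\Delta(y-u)\|\le K\varepsilon s^{p-1}d,\qquad\|\Delta(\tau u)\|\le K\varepsilon s^pd.$$
Only the $\mathbb R^2$ component contributes to $\langle\Delta n,\Delta u\rangle$ and $\langle\Delta h,\Delta u\rangle$. For $v,v'\ge0$ we have
$$(v^p-v'^p)(v-v')\ge\max\{v,v'\}^{p-1}(v-v')^2,$$
so both inner products are at least $\varepsilon s^{p-1}d^2/K$. Since $s\le\varepsilon$, all other terms of $\mathcal N$ and $\mathcal B$ are at most $K\varepsilon^2s^{p-1}d^2$ in absolute value. For small $\varepsilon$ it follows that
$$\min\{\mathcal N,\mathcal B\}\ge\varepsilon s^{p-1}d^2/K.\tag{3.12}$$

*Case 2: two slow states*, with $r>r'$. Here $\mathcal N=\frac12\|\Delta n\|^2$. Put $d=r-r'$. We have
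$$r^q-r'^q\le r^{q-1}d\le r^{-1/2}d,\qquad \varepsilon^{3/2}r^{2p-2}d\le\Delta\tau\le K\varepsilon^{3/2}r^{2p-2}d.$$
Both states satisfy $\|u\|\le K\theta r^{1/2}$. Together with (2.3), this gives
$$\|\Delta u\|+\|\Delta y\|\le K\theta r^{-1/2}d,\qquad\|\Delta(\tau u)\|\le K\theta\varepsilon^{3/2}r^{2p-3/2}d,$$
$$\|\Delta n\|+\|\Delta b\|\le K\varepsilon r^{p-1}d.$$
Since $\langle f,\Delta y\rangle=\theta d$ and $\langle\Delta n,\Delta y\rangle=(1+\gamma_0)\|\Delta n\|^2$, we obtain
$$\mathcal B\ge\varepsilon^{3/2}r^{2p-2}d^2\big(\theta-K\theta^2-K\varepsilon^{1/2}\big)\ge\tfrac12\theta\varepsilon^{3/2}r^{2p-2}d^2\tag{3.13}$$
when $\theta$, and then $\varepsilon$, are small.

*Case 3: a fast state $(i,s)$ and a slow state $r$*, the latter marked with primes. Put
$$\eta=\varepsilon\theta c_i\big(\langle\phi(r),\psi(s)\rangle-rs^p\big).$$
Direct computation gives $\langle n,n'\rangle=0$ and
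$$\langle n,u'\rangle+\langle n',u\rangle=-\eta,$$
$$\langle b,y'\rangle+\langle b',y\rangle=w_0\eta-\tau\langle u,y'\rangle+\tau'\langle f-u',y\rangle.$$
The same quantity $\eta$ enters the two identities with opposite signs, and the purpose of Lemma 2.4 is to make it small. By (2.4) and $r\le\varepsilon^2$,
$$|\eta|\le K\theta\varepsilon s^{p+1}+K\varepsilon^3r^{2p}.$$

Expand $\mathcal N$ and $\mathcal B$. The terms that involve only one state are bounded below by Cases 1 and 2, applied to that state and the zero state. Using $\|n'\|\ge\varepsilon r^p/K$, we get
$$\mathcal N\ge\varepsilon s^{p+1}\big(K^{-1}-K\theta\big)+\varepsilon^2r^{2p}\big(K^{-1}-K\varepsilon\big).$$
The remaining mixed terms of $\mathcal B$ satisfy
$$|\tau\langle u,y'\rangle|\le K\theta\varepsilon s^{p+1},\qquad|\langle b,b'\rangle|\le K\varepsilon^2s^pr^p\le K\varepsilon^2(s^{p+1}+r^{2p}),$$
$$|\tau'\langle f-u',y\rangle|\le K\varepsilon^{3/2}r^{2p-1}s\le K\varepsilon^{3/2}\big(\theta^2r^{2p}+\theta^{2-4p}s^{p+1}\big).$$
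For the last inequality, distinguish $s\le\theta^2r$ from $s>\theta^2r$. With (3.12) and (3.13), these bounds give
$$\mathcal B\ge\varepsilon s^{p+1}\big(K^{-1}-K\theta-K\theta^{2-4p}\varepsilon^{1/2}\big)+\varepsilon^{3/2}r^{2p}\big(\tfrac12\theta-K\theta^2-K\varepsilon^{1/2}\big).$$
All four brackets in the lower bounds for $\mathcal N$ and $\mathcal B$ are positive when $\theta$, and then $\varepsilon$, are small. This proves (3.11). ∎

We can now prove the two theorems.

*Proof of Theorem 3.1.* Apply Remark 2.2 and Proposition 3.5 with $\sigma=s/\lambda$ and $\tau=t/\lambda'$. After a change of constants this gives (3.1).

If $\|x_s-\tilde x\|=O(s^\nu)$, take $s=Lt^{1/(2-\nu)}$. Then $s\ge Lt$ because $\nu\le1$, and both terms on the right of (3.1) are $O(t^{\nu/(2-\nu)})$. ∎

*Proof of Theorem 3.2.* (i) Condition (3.2) is necessary by Theorem 3.1. Conversely, assume (3.2) and put $\nu=\max_i\nu_i$. For each $j$, choose
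$$(p,q)=\begin{cases}\big(\frac12+\frac1{4\nu_j},\ \frac12\big),&\nu_j\le\frac12,\\[2pt](1,\ \nu_j),&\nu_j>\frac12.\end{cases}$$
Then $p\ge1$ and $q/(2p-1)=\nu_j$. Also $1/p\ge\nu$; in the first case this is exactly the inequality $\nu_j\ge\Psi(\nu)$.

Apply Proposition 3.6 with $Z=L^2(0,1)$, giving the $j$th pair the index $0$. We obtain a block in which $\|u\|\asymp\tau^{\nu_j}$ for the $j$th pair and $\|u\|=O(\tau^\nu)$ for all the others. In the orthogonal sum of these $m$ blocks, the solution for the $i$th pair has $\|u\|\asymp\tau^{\nu_i}$. Remark 2.2, with $A=0$, gives the required problem.

(ii) Apply Proposition 3.6 with $Z=\mathbb R$, $p=1/\nu$ and $q=\frac12$, giving $(\kappa',\lambda')$ the index $0$. Then use Remark 2.2. ∎

The propositions allow $\gamma=0$, so they also cover Browder's classical approximants. Let $T_1,T_2:H\to H$ be nonexpansive mappings with a common fixed point. For $\beta,t\in(0,1)$, let $z_t^\beta$ be the unique solution of
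$$z=(1-t)\big(\beta T_1z+(1-\beta)T_2z\big).\tag{3.14}$$
By Browder's theorem [11], $z_t^\beta$ converges strongly as $t\to0+$ to the minimum-norm point $\tilde z$ of $F(\beta T_1+(1-\beta)T_2)=F(T_1)\cap F(T_2)$.

**Corollary 3.7.** *If $0<\nu\le1$ and $\|z_t^\beta-\tilde z\|=O(t^\nu)$ for one $\beta$, then $\|z_t^{\beta'}-\tilde z\|=O(t^{\Psi(\nu)})$ for every $\beta'\in(0,1)$. Given distinct $\beta_1,\dots,\beta_m\in(0,1)$ and $\nu_1,\dots,\nu_m\in(0,1]$, with $m\ge2$, there are $H,T_1,T_2$ with $\|z_t^{\beta_i}-\tilde z\|\asymp t^{\nu_i}$ for every $i$ if and only if (3.2) holds.*

*Proof.* Equation (3.14) is (2.1) with $N=I-T_1$, $A=0$, $B=I-T_2$ and
$$\gamma=0,\qquad w=\frac\beta{1-\beta},\qquad\tau=\frac t{(1-t)(1-\beta)}.$$
Repeat the two preceding proofs with Browder's theorem in place of Theorem 1.1. The mappings $N$ and $B$ of Proposition 3.6 are both $\frac12$-ism, so the resulting $T_1$ and $T_2$ are nonexpansive. ∎

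## 4. Applications

We begin with equilibrium problems. Let $G:C\times C\to\mathbb R$ vanish on the diagonal and satisfy $G(x,y)+G(y,x)\le0$. Assume that it is upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. Put
$$EP(G)=\{x\in C:G(x,y)\ge0\text{ for all }y\in C\}.$$
For $\lambda>0$ and $x\in H$, there is a unique $z=T_\lambda x\in C$ such that $\lambda G(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. Moreover, $T_\lambda=J_\lambda^{A_G}$ for a maximal monotone operator $A_G$ with domain in $C$ and zero set $EP(G)$; see [2, Lemmas 4.1–4.3].

**Corollary 4.1.** *Theorems 3.1 and 3.2 remain true for the class of nets*
$$x_t=\frac{\kappa(1-\rho)}{1-\kappa\rho}Sx_t+\frac{1-\kappa}{1-\kappa\rho}T_\lambda\big((1-t)x_t\big),\qquad\kappa\in(0,1),\ \lambda>0,$$
*where $F(S)\cap EP(G)\ne\emptyset$ and $\tilde x$ is the minimum-norm element of this set.*

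*Proof.* These nets are (1.3) with $A=0$ and $B=A_G$, and $\alpha$ may be taken as large as we like. Conversely, the examples of Theorem 3.2 belong to this class, with $G(x,y)=\langle Bx,y-x\rangle$. ∎

The next two results show that a loss of more than half the order requires data that are neither affine nor of gradient type.

**Theorem 4.2.** *Suppose that $C=H$, that $S$ and $A$ are affine, and that the graph of $B$ is an affine subspace. If $0<\nu\le1$ and $\|x_t-\tilde x\|=O(t^\nu)$, then $\|x'_t-\tilde x\|=O(t^{\nu/2})$. If $w\ne w'$, no larger exponent is valid for this class.*

*Proof.* After centring, $\Gamma=wN+A+B(I+\gamma N)$ is a linear relation. Hence, for small $\tau$, the solutions $U_\tau f$ and $U'_\tau f$ of (2.2) for the two pairs are linear in $f$. By (3.4), $\|U_\tau\|+\|U'_\tau\|\le K$.

Put $\sigma=\sqrt\tau$, $u=U_\sigma f$, $g=f-u$ and $h=u/\sigma$, so that $g\in\Gamma h$. Let $\omega=L\tau$, with $L$ as in Proposition 3.5. Since $\omega g\in\Gamma(\omega h)$, we have $U_\omega(g+\omega h)=\omega h$. Therefore
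$$\|U_\omega g\|\le K\tau\|h\|=K\sigma\|u\|.$$
Proposition 3.5, applied to $U_\omega g$ and $U'_\tau g$, gives
$$\|U'_\tau g\|^2\le K\big(\sigma\|f\|\|u\|+\|u\|^2\big).$$
Since $f=u+g$, it follows that $\|U'_\tau f\|\le K(\|u\|+\sigma\|f\|)=O(\tau^{\nu/2})$.

For sharpness, regard $H=L^2((0,1);\mathbb C)$ as a real Hilbert space with variable $v$. Let $A=0$, and let $N$ and $B$ be multiplication by $\mathrm iv/(1+\mathrm iv)$ and $-\mathrm iw'v$. This triple is centred, and $\Gamma$ is multiplication by
$$\frac{\mathrm i(w-w')v+w'(1+\gamma)v^2}{1+\mathrm iv}.$$
This function has nonnegative real part and modulus comparable to $v$. For the second pair, the real part is again nonnegative and the modulus is comparable to $v^2$. The multipliers of $U_\tau$ and $U'_\tau$ therefore have moduli comparable to $\tau/(\tau+v)$ and $\tau/(\tau+v^2)$.

Take $f(v)=v^{\mu-1/2}$ with $\mu>\nu$. Since $\tau/(\tau+v)\le(\tau/v)^\nu$, we have $\|U_\tau f\|=O(\tau^\nu)$. Integration over $(0,\sqrt\tau)$ gives $\|U'_\tau f\|\ge\tau^{\mu/2}/K$. As $\mu>\nu$ is arbitrary, Remark 2.2 completes the proof. ∎

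**Theorem 4.3.** *Suppose that at least one of the following holds:*

(a) *$I-S$ is the restriction to $C$ of the gradient of a differentiable convex function on $H$;*

(b) *$A$ is such a restriction, and $B$ is the subdifferential of a proper lower semicontinuous convex function.*

*If $0<\nu\le1$ and $\|x_t-\tilde x\|=O(t^\nu)$, then $\|x'_t-\tilde x\|=O(t^{\nu/2})$. If $w\ne w'$, this order is attained by a problem in $\mathbb R^3$ that satisfies both (a) and (b).*

*Proof.* Centring preserves (a) and (b). If $g$ is convex, $0\in\partial g(0)$, $v\in\partial g(z)$ and $v'\in\partial g(z')$, then
$$\langle v,z'-z\rangle\le g(z')-g(z)\le g(z')-g(0)\le\langle v',z'\rangle.$$
We combine this with (3.3) in the proof of Proposition 3.5.

Under (a) it gives $X,Y\le K\mathcal E$, so (3.9) yields $\sigma D'\le K\mathcal E$. Under (b) it gives $X_1,Y_1\le K\mathcal E$. Then $-Y\le K\mathcal E$ by (3.8), $X\le K\mathcal E$ by (3.6), and $\sigma D'\le K\mathcal E$ by (3.7). In both cases, taking $\sigma=L\tau$ with $L$ large gives
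$$\|u'\|^2\le D'\le KD\le K\|f\|\|u\|=O(\tau^\nu).$$

For sharpness, put $p=1/\nu$, $f=(1,1,0)$ and $A=0$. Let $Nu=(n,0,0)$, where $n=\varepsilon\min\{1,(u_1)_+\}^p$ and $0<\varepsilon\le2/p$. Define
$$k=\frac{1+\varepsilon\gamma_*}{1+\varepsilon\gamma_*+\varepsilon w},\qquad\gamma_*=\begin{cases}\gamma,&\nu=1,\\0,&\nu<1,\end{cases}$$
and define $k'$ likewise for the second pair. Since $k=1-\varepsilon w+O(\varepsilon^2)$, we can fix $\varepsilon$ so that $k\ne k'$.

Choose a linear form $\ell$ on $\mathbb R^2$ with $\ell(k,1)<0<\ell(k',1)$, and put $\chi=\ell_+^{1+\nu/2}$. Let $B=(\partial\Phi)^{-1}=\partial\Phi^*$, where
$$\Phi(b)=\begin{cases}(b_1)_+^{1+\nu}/(1+\nu),&b_3\ge\chi(b_1,b_2),\\+\infty,&\text{otherwise}.\end{cases}$$
The triple is centred and yields a problem satisfying (a) and (b). Write $b_1=\tau(1-u_1)-wn$, $b_2=\tau(1-u_2)$ and $\mu=-u_3$. With $\chi$ evaluated at $(b_1,b_2)$, inclusion (2.2) becomes
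$$u_1+\gamma n=(b_1)_+^\nu+\mu\,\partial_1\chi,\qquad u_2=\mu\,\partial_2\chi,\qquad\tau\mu=\chi.\tag{4.1}$$

We first record a consequence of the first two equations. Suppose that, along a sequence $\tau\to0$,
$$u_2\to0,\qquad u_1+\gamma n=(b_1)_+^\nu+o(\tau^\nu).\tag{4.2}$$
If $u_1<0$, then $n=0$ and $b_1\ge\tau$, which contradicts (4.2) for small $\tau$. Hence $u_1\ge0$ and $b_1\le\tau$, so $u_1/\tau^\nu$ is bounded. Each of its limit points $c$ satisfies $(1+\varepsilon\gamma_*)c=(1-\varepsilon wc^p)_+^\nu$, so $c^p=1/(1+\varepsilon\gamma_*+\varepsilon w)$. Thus (4.2) implies
$$u_1\asymp\tau^\nu,\qquad(b_1,b_2)/\tau\to(k,1).$$
The same holds for the second pair, with $k'$ in place of $k$.

For the first pair, take $u_2=u_3=0$, and let $u_1\in[0,1]$ solve $u_1+\gamma n=(b_1)_+^\nu$. Such a solution exists by the intermediate value theorem. Then (4.2) holds, so $\ell(b_1,b_2)<0$ for small $\tau$. Hence (4.1) is satisfied, and $\|u\|\asymp\tau^\nu$.

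For the second pair, suppose that the solution has $\mu=o(\tau^{\nu/2})$ along a sequence. The last equation of (4.1) gives $\ell(b_1,b_2)_+=o(\tau)$, and therefore $\mu\nabla\chi=o(\tau^\nu)$. So (4.2) holds, and $\ell(b_1,b_2)/\tau\to\ell(k',1)>0$, a contradiction. Thus $\|u'\|\ge\mu\ge\tau^{\nu/2}/K$ for all small $\tau$. Remark 2.2 completes the proof. ∎
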